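# Differentiating Legendre-Regularized Policies via Linear Optimization Oracles: Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of backpropagation through a feasible optimization layer when the feasible region is accessible only through a linear optimization oracle. Such an oracle suffices to define a Legendre-regularized policy whose Jacobian is estimated by Monte Carlo sampling. We determine how much other regularizers and adaptive algorithms can gain. Consider any differentiable layers on the polytopes in the unit ball of $\mathbb R^n$ whose outputs optimize the latent linear objective up to an additive gap $\beta$. Suppose that, on every input, an estimator of vector–Jacobian products uses at most $Q\ge1$ oracle calls in expectation, has bias at most $c/\beta$ for a small absolute constant $c$, and has second moment at most $G^2$. We prove that $G^2\beta^2=\Omega(\max\{1,n/Q\})$, even after $e^{n/64}$ preprocessing calls. A Legendre-regularized layer attains this bound for every $Q$. At small constant error, this layer can be evaluated with $O(1)$ calls, whereas differentiating it, or any other layer family with gap $\beta$ and Lipschitz constant $O(1/\beta)$, takes $\Omega(n)$ calls in the worst case.

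## 1. Introduction

A contextual policy can enforce hard constraints by passing the output of a learned model through an optimization problem. The Legendre-regularized policies (LRPs) of Lin, Chen and Wang (2026) are trained by solving

$$
\min_{g\in\mathcal G}\ \mathbb E\,\ell\big(w(g(x));\xi\big),\qquad
w(z)=\arg\max_{w\in S}\{\langle z,w\rangle-\phi(w)\}.\tag{1}
$$

Here $S\subset\mathbb R^n$ is the feasible region, $\phi$ is a Legendre regularizer, and we take their matrix $F$ to be $-I_n$. Each training step needs a *forward pass*, which evaluates $w(z)$. It also needs a *backward pass*, which evaluates $Jw(z)^\top a$ for the gradient $a$ of the decision loss.

Lin, Chen and Wang prove that $w$ is Lipschitz and has an explicit Jacobian. They also observe that the perturbed optimizer of Berthet et al. (2020), which they call LRP-Ptb, fits their framework and needs only a linear optimization oracle over $S$. They leave scalable evaluation and differentiation as a direction for future work.

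The oracle-based layer has a quantitative drawback. Let $S$ lie in the unit ball, and choose the temperature so that $w(z)$ maximizes $\langle z,\cdot\rangle$ up to an additive constant. A suitable regularizer then gives Jacobians of norm $O(1)$, whereas the one-call gradient estimator of LRP-Ptb can have size of order $\sqrt n$.

There are two reasons to hope that this loss is avoidable. The Frank–Wolfe method approximates a Euclidean projection with a number of calls independent of $n$. Moreover, for arithmetic programs a backward pass costs only a constant multiple of a forward pass (Baur and Strassen 1983). We show that the loss is nevertheless unavoidable with few calls.

Our contributions are as follows.

1. We prove a lower bound for all differentiable feasible layers with optimality gap $\beta$, whether or not they come from a regularizer. A backward pass with $Q$ expected calls and bias at most $c/\beta$ has worst-case second moment $\Omega(\beta^{-2}\max\{1,n/Q\})$. The algorithm may be randomized and fully adaptive, and it may preprocess $S$ with $e^{n/64}$ calls.
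2. We match this bound, up to an absolute constant and for every $Q\ge1$, with an admissible Legendre regularizer. For $Q=1$, LRP-Ptb is already optimal.
3. We separate the two passes. For the best layers with constant gap and constant Lipschitz modulus, a small constant error takes $O(1)$ calls in the forward pass and $\Theta(n)$ calls in the backward pass.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $B$ for the unit ball of $\mathbb R^n$, and $r_+=\max\{r,0\}$. The support function of $S$ is $h_S(z)=\max_{w\in S}\langle z,w\rangle$, and $P_S$ is the Euclidean projection onto $S$. The convex conjugate of $f$ is $f^*$. Throughout, $Z\sim\mathcal N(0,I_n)$.

### 1.1. Related Literature

**Oracle-based layers.** Perturbation acts as an implicit regularizer, and the resulting Jacobian has a score-function formula (Abernethy et al. 2014, Berthet et al. 2020). SparseMAP computes a quadratically regularized optimizer by an active-set method (Niculae et al. 2018). Vlastelica et al. (2020) and Niepert et al. (2021) obtain surrogate gradients by comparing two solver outputs along the incoming direction $a$. Their smoothing depends on $a$, whereas we ask for the Jacobian of one layer that serves all directions. Radial layers (Schneider and Kuhn 2026) intersect rays with the boundary, which is a different form of access to $S$.

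**Complexity of smoothing.** Standard randomized smoothing loses a factor $\sqrt n$ in the product of smoothness and approximation error (Duchi et al. 2012). So does every fixed convolution (Pasechnyuk-Vilensky et al., Proposition V.2). These results do not cover adaptive algorithms.

For nonconvex functions, Kornowski and Shamir (2021) prove a similar bound for a broad class of algorithms. Jordan et al. (2023) and Kornowski (2026) treat deterministic ones. These arguments rely on nonconvexity, since the Moreau envelope avoids the loss for a convex function. Our lower bound concerns convex bodies, and it applies to the layer defined by the smoothed Moreau envelope as well.

A factor $n$ also arises in derivative-free optimization (Duchi et al. 2015). There each call returns one number, whereas a linear optimization call returns an exact vertex. We know of no earlier lower bound on the backward pass that holds for every choice of layer.

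**Techniques.** Our upper bound combines known tools: Gaussian smoothing, two-point estimators (Nesterov and Spokoiny 2017), and Frank–Wolfe iterations (Jaggi 2013). The lower bound borrows two ideas from differential privacy. We select vertices with probabilities of the form used in the exponential mechanism (McSherry and Talwar 2007). We then use a correlation identity in the spirit of fingerprinting arguments (Dwork et al. 2015).

## 2. The Oracle Complexity of the Backward Pass

### 2.1. Layers and Backward Schemes

An *instance* is a compact convex set $S\subseteq B$ with nonempty interior, together with an oracle. The oracle is a fixed map sending each $y\ne0$ to a maximizer of $\langle y,\cdot\rangle$ over $S$. We write $S$ for the pair. Let $\mathcal P_n$ be the class of instances in which $S$ is a polytope containing $\frac14B$.

**Definition 1.** A *layer family* assigns to each instance in a class a differentiable map $w_S:\mathbb R^n\to S$. It has *gap* $\beta>0$ if

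$$
h_S(z)-\langle z,w_S(z)\rangle\le\beta\qquad\text{for all }S\text{ and }z.\tag{2}
$$

**Definition 2.** A *backward scheme* is a randomized algorithm that accesses $S$ only through its oracle. It may first make preprocessing calls. It then receives $z\in\mathbb R^n$ and a unit vector $a$, makes further calls adaptively, and returns $Y\in\mathbb R^n$. It has *cost* $Q$, *bias* $\eta$ and *size* $G$ if, for all $S,z,a$, the expected number of calls after preprocessing is at most $Q$ and

$$
\|\mathbb EY-Jw_S(z)^\top a\|\le\eta,\qquad \mathbb E\|Y\|^2\le G^2.
$$

Computation other than oracle calls is free. Changing the temperature replaces $w_S(z)$ by $w_S(z/\tau)$. This multiplies $\beta$ by $\tau$ and divides $\eta$, $G$ and the Lipschitz constant $L$ by $\tau$. The products $\eta\beta$, $G\beta$ and $L\beta$ therefore cannot be improved by tuning $\tau$.

Following Lin, Chen and Wang, we call a proper lower semicontinuous convex function $\phi$ an *admissible Legendre regularizer* for $S$ if its domain has the same interior as $S$, it is strongly convex and essentially smooth, and $\phi^*$ is twice differentiable. Its layer is $\nabla\phi^*$. The following lemma, which is standard convex analysis, supplies the regularizers that we need.

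**Lemma 1.** *Let $f$ be convex with $h_S-r\le f\le h_S$. Let $\sigma>0$ and $\Psi(z)=\mathbb Ef(z+\sigma Z)$. Then $\phi=\Psi^*$ is an admissible Legendre regularizer for $S$. Its layer $w=\nabla\Psi$ is $C^\infty$, has gap $r+\sigma\,\mathbb Eh_S(Z)$, and satisfies*

$$
Jw(z)^\top a=\sigma^{-1}\,\mathbb E\big[\langle a,Z\rangle\,\nabla f(z+\sigma Z)\big].\tag{3}
$$

*Proof.* Since $f\le h_S$, all subgradients of $f$ lie in $S$. Gaussian integration by parts and the symmetry of $\nabla^2\Psi$ give (3). In particular $\|\nabla^2\Psi\|\le1/\sigma$, so $\phi$ is strongly convex.

Jensen's inequality and the subadditivity of $h_S$ give

$$
h_S-r\le\Psi\le h_S+\sigma\,\mathbb Eh_S(Z).
$$

Hence $\phi$ has domain $S$ and oscillates there by at most $r+\sigma\mathbb Eh_S(Z)$. By (1), this oscillation bounds the gap.

The function $\Psi$ is real analytic. If it were affine on a segment, it would be affine on a whole line. The last display rules this out, because $S$ has positive width in every direction. Thus $\Psi$ is strictly convex, and the conjugate of a finite strictly convex function is essentially smooth (Rockafellar 1970, Theorem 26.3). ∎

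### 2.2. Examples

**LRP-Ptb.** Take $f=h_S$. The expression inside the expectation in (3) needs one call. It gives an unbiased scheme of size $G=1/\sigma$ for a layer with gap $\beta=\sigma\sqrt n$. Thus $G^2\beta^2=n$.

**The smoothed projection.** Take $f(z)=\max_{w\in S}\{\langle z,w\rangle-\frac12\|w\|^2\}$. Then $\nabla f=P_S$, and we may take $r=1/2$. This choice lets us trade calls for size.

**Proposition 1.** *Let $\omega\ge1$, and consider the instances with $\mathbb Eh_S(Z)\le\omega$. The choice $\omega=\sqrt n$ includes all instances. The map*

$$
w_S(z)=\mathbb E\,P_S(z+Z/\omega)
$$

*is the layer of an admissible Legendre regularizer. It is $C^\infty$ and $1$-Lipschitz, and it has gap $3/2$. For $\eta\in(0,1]$, the following hold without preprocessing.*

1. *With $O(\eta^{-4})$ calls, one can compute a point of $S$ at expected distance at most $\eta$ from $w_S(z)$.*
2. *There is a backward scheme with bias $\eta$ and size $3$ that never makes more than $32\omega^2/\eta^2$ calls. The average of $\lceil9/\eta^2\rceil$ independent runs has expected error at most $2\eta$.*
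3. *For every $Q\ge1$, there is a backward scheme with cost $Q$, bias $\eta$, and $G^2=9\max\{1,32\omega^2/(\eta^2Q)\}$.*

*Proof.* The properties of $w_S$ follow from Lemma 1 and the nonexpansiveness of $P_S$.

On a set of diameter at most $2$, $k$ Frank–Wolfe steps minimize $\frac12\|w-y\|^2$ to within $8/(k+2)$ (Jaggi 2013, Theorem 1). Hence, for $e\le1$, at most $16/e^2$ calls produce a point $\hat P(y)\in S$ within distance $e$ of $P_S(y)$. For property 1, take $e=\eta/2$ and average $\lceil4/\eta^2\rceil$ independent copies of $\hat P(z+Z/\omega)$.

For property 2, let $\gamma=\langle a,Z\rangle$, $Z'=Z-2\gamma a$ and $e=\eta/\omega$. Return

$$
Y=\frac{\omega\gamma}{2}\Big(\hat P(z+Z/\omega)-\hat P(z+Z'/\omega)\Big).
$$

With exact projections, this vector has mean $Jw_S(z)^\top a$ by (3), and its norm is at most $\gamma^2$. The approximate projections change it by at most $\eta|\gamma|$. So the bias is at most $\eta$, and the size is at most $\sqrt3+\eta\le3$. Averaging reduces the root-mean-square deviation from the mean to at most $\eta$.

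For property 3, let $\pi=\min\{1,\eta^2Q/(32\omega^2)\}$. With probability $\pi$, compute and return $Y/\pi$. Otherwise, return zero. ∎

### 2.3. The Matching Lower Bound

Our main result shows that no other layer or algorithm improves on the order $\max\{1,n/Q\}$. It needs only a weak form of (2).

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $\beta>0$ and that a layer family on $\mathcal P_n$ satisfies*

$$
h_S(z)-\langle z,w_S(z)\rangle\le\beta+c\|z\|\qquad\text{for all }S\text{ and }z.\tag{4}
$$

*If a backward scheme for this family makes at most $e^{n/64}$ preprocessing calls and has cost $Q\ge1$, bias $c/\beta$ and size $G$, then*

$$
G^2\beta^2\ge c\max\{1,n/Q\}.
$$

Property 3 of Proposition 1, with $\omega=\sqrt n$ and $\eta=2c/3$, matches this bound for every $Q$. The theorem also applies to algorithms that are judged by their error alone.

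**Corollary 1.** *Suppose that a family of $L$-Lipschitz layers on $\mathcal P_n$ satisfies (4). If a scheme with at most $e^{n/64}$ preprocessing calls and cost $Q\ge1$ satisfies $\mathbb E\|Y-Jw_S(z)^\top a\|\le c/\beta$ on all inputs, then $Q\ge cn/(L\beta)^2$.*

*Proof.* Project $Y$ onto the ball of radius $L$. This does not increase the error, and it gives a scheme with bias $c/\beta$ and size $L$. ∎

For the smoothed projection, Proposition 1 and Corollary 1 give the announced separation. At any sufficiently small constant error, the forward pass takes $O(1)$ calls and the backward pass takes $\Theta(n)$ calls in the worst case.

The latent vector of an LRP need not be a cost prediction, so one may ask why a layer should satisfy (4). For these layers, expressiveness forces it.

**Corollary 2.** *Suppose that each $w_S$ is monotone, as is every layer of the form (1). Suppose also that every point of $S$ lies within distance $c$ of $w_S(RB)$, where $R>0$ does not depend on $S$. Then Theorem 1 and Corollary 1 apply with $\beta=2R$.*

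*Proof.* Given $z$, choose $z_0\in RB$ such that $w_S(z_0)$ is within distance $c$ of a maximizer of $\langle z,\cdot\rangle$. Monotonicity gives $\langle z-z_0,w_S(z)-w_S(z_0)\rangle\ge0$. Therefore

$$
\langle z,w_S(z)\rangle\ge\langle z,w_S(z_0)\rangle-2R\ge h_S(z)-c\|z\|-2R.\qquad∎
$$

## 3. Proof of the Lower Bound

We build a random polytope whose support function locally approximates a quadratic plus $n-1$ faint waves in hidden directions. An accurate layer could ignore any one wave, but it cannot ignore most of them. Its Jacobian therefore reveals the direction of a typical wave. On the other hand, each wave changes the probability of keeping a vertex by only a constant factor, so each call carries $O(1)$ information about it.

Fix a family and a scheme as in Theorem 1. Since $\|Jw_S\|\le G+c/\beta$, every $w_S$ is Lipschitz. Apply (4) at $z=\pm16\beta e$ for a unit vector $e$, and use $\frac14B\subseteq S$. This gives

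$$
\langle e,w_S(16\beta e)-w_S(-16\beta e)\rangle\ge\tfrac14
$$

when $c\le1/256$. Hence $G\beta\ge1/128-c\ge1/256$.

It remains to prove $QG^2\beta^2\ge cn$, and we may assume that $n$ exceeds a large absolute constant. Set

$$
d=n-1,\qquad\alpha=\tfrac1{18},\qquad\kappa=10^{-3},\qquad\delta=10^{-8},\qquad\Lambda=\tfrac2\delta\log\tfrac7\delta,
$$

and require $c\le\alpha\kappa^2\delta/24$.

### 3.1. A Random Polytope

Let $u_1,\dots,u_d$ be independent uniform unit vectors in $\mathbb R^d$. Define

$$
t_j(x)=\sqrt d\,\langle u_j,x\rangle,\qquad
\Phi(x)=\frac12\|x\|^2-\frac\alpha d\sum_{j=1}^d\sin t_j(x).
$$

Then

$$
\nabla\Phi(x)=x-\frac{\alpha}{\sqrt d}\sum_j\cos(t_j)\,u_j,\qquad
\nabla^2\Phi(x)=I+\alpha\sum_j\sin(t_j)\,u_ju_j^\top.\tag{5}
$$

Fix a $\delta$-net $V$ of the ball of radius $3$ in $\mathbb R^d$, with at most $(7/\delta)^d$ points. The set of *candidates* is

$$
\mathcal C=V\times\big(\delta\mathbb Z\cap[-1,5]\big),\qquad|\mathcal C|\le(7/\delta)^{d+1}.
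$$

Given the $u_j$, keep each candidate $(v,b)$ independently with probability

$$
p(v,b)=\exp\big(-\Lambda d\,(\Phi^*(v)-b)_+\big).\tag{6}
$$

Independently, draw $\theta$ uniformly from $\{\pm n^{-1/2}\}^n$. Let $U\in\mathbb R^{n\times d}$ be a fixed function of $\theta$ whose columns form an orthonormal basis of $\theta^\perp$. Fix a polytope $K$ with $\frac14B\subseteq K\subseteq\frac13B$. Define

$$
q(v,b)=0.9\,\theta+\kappa(Uv-b\theta),\qquad
S=\operatorname{conv}\big(K\cup\{q(v,b):(v,b)\text{ is kept}\}\big).
$$

Each candidate point is within distance $6\kappa$ of $0.9\theta$. Thus $\frac14B\subseteq S\subseteq B$.

On a query $y$, the oracle sorts all candidate points and all vertices of $K$ by decreasing inner product with $y$. It breaks ties by a fixed order of their labels. It *inspects* the points in this order and returns the first one that is a kept candidate or a vertex of $K$. This is an exact oracle for $S$. Only finitely many instances can occur, so no measurability assumption on $S\mapsto w_S$ is needed.

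We observe the layer on an affine slice of the latent space. Put $\rho=2\beta/(\kappa\delta)$ and

$$
z(x)=\rho(\theta+Ux),\qquad W(x)=\kappa^{-1}U^\top w_S(z(x)).
$$

The map $W$ is differentiable and Lipschitz, with

$$
\|W\|\le1/\kappa,\qquad JW(x)=(\rho/\kappa)\,U^\top Jw_S(z(x))\,U.\tag{7}
$$

From now on, $x\sim\mathcal N(0,I_d/d)$ is independent of all the preceding choices.

**Lemma 2.** *For large $d$, we have $\mathbb E\|W(x)-\nabla\Phi(x)\|^2\le10^{-6}$.*

*Proof.* Consider the event on which the following three conditions hold:

- $\|x\|\le2$;
- $\|\sum_ju_ju_j^\top\|\le9$;
- every kept candidate satisfies $b\ge\Phi^*(v)-\delta$.

Each condition fails with probability $e^{-\Omega(d)}$. The first follows from concentration of the Gaussian norm. For the second, write the $u_j$ as normalized columns of a standard Gaussian $d\times d$ matrix. Outside an exponentially small event, the matrix has norm at most $\frac52\sqrt d$ (Vershynin 2012, Corollary 5.35), and all its columns have norm at least $\frac56\sqrt d$. The third fails with probability at most $|\mathcal C|e^{-\Lambda d\delta}\le(7/\delta)^{1-d}$.

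On this event, (5) gives $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$ everywhere, and $\|\nabla\Phi(x)\|\le2+3\alpha<3$. By conjugacy, for every $v$,

$$
\tfrac13\|v-\nabla\Phi(x)\|^2\le\Phi(x)+\Phi^*(v)-\langle v,x\rangle\le\|v-\nabla\Phi(x)\|^2.\tag{8}
$$

We first find a good kept candidate. Choose $v\in V$ within $\delta$ of $\nabla\Phi(x)$. Since $|\Phi^*(v)-\frac12\|v\|^2|\le\alpha$, there is a candidate $(v,b)$ with $\Phi^*(v)\le b\le\Phi^*(v)+\delta$. It is kept with probability one by (6), and (8) gives $\langle v,x\rangle-b\ge\Phi(x)-2\delta$.

Write $y=\theta+Ux$, $w=w_S(\rho y)$ and $H=0.9+\kappa\Phi(x)\ge0.89$. For all $(v,b)$,

$$
\langle y,q(v,b)\rangle=0.9+\kappa(\langle v,x\rangle-b).
$$

Hence $h_S(y)\ge H-2\kappa\delta$. Since $\|y\|\le\sqrt5$, inequality (4) yields

$$
\langle y,w\rangle\ge h_S(y)-\beta/\rho-c\sqrt5\ge H-3\kappa\delta.\tag{9}
$$

Now write $w=(1-\lambda)q(\bar v,\bar b)+\lambda k$, where $\lambda\in[0,1]$, $k\in K$, and $(\bar v,\bar b)$ is a convex combination of kept candidates. Convexity gives $\bar b\ge\Phi^*(\bar v)-\delta$. Thus

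$$
\langle y,q(\bar v,\bar b)\rangle\le H+\kappa\delta,\qquad\langle y,k\rangle\le\tfrac34.
$$

Comparing with (9), we obtain $\lambda\le40\kappa\delta$ and $\langle\bar v,x\rangle-\bar b\ge\Phi(x)-3\delta$.

The first inequality gives $\|W(x)-\bar v\|\le2\lambda/\kappa\le80\delta$. The second bounds the middle term of (8) at $\bar v$ by $4\delta$. Therefore

$$
\|W(x)-\nabla\Phi(x)\|\le80\delta+\sqrt{12\delta}<5\cdot10^{-4}.
$$

Outside the event, the same distance is at most $1/\kappa+\|x\|+\sqrt d$. The exceptional event therefore contributes $o(1)$ to the second moment. ∎

### 3.2. What the Jacobian Reveals

Given the preceding choices, let $m$ be a uniform unit vector orthogonal to $u_1$. Set

$$
a=\frac{u_1+m}{\sqrt2},\qquad a'=\frac{u_1-m}{\sqrt2}.
$$

Then $(a,a')$ is a uniformly random orthonormal pair. We run the scheme on the input $(z(x),Ua)$. Given this input, $a'$ is uniform on the unit sphere of $a^\perp$. The next lemma shows that the correct answer nevertheless has a component of constant average size along $a'$.

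**Lemma 3.** *For large $d$, we have $\mathbb E\big[\sin t_1(x)\,\langle JW(x)^\top a,a'\rangle\big]\ge\alpha/6$.*

*Proof.* We first estimate the diagonal entry of $JW$ in the direction $u_1$. Let

$$
\zeta(t)=t\sin t-\cos t,\qquad T(x)=\frac1{\sqrt d}\sum_j\zeta(t_j(x))\,u_j.
$$

Given everything except $x$, each $t_j(x)$ is standard Gaussian. For $M=W$ and for $M=\nabla\Phi$, integration by parts along $u_j$ gives

$$
\mathbb E\big[\sin(t_j)\langle u_j,JM\,u_j\rangle\big]=\sqrt d\;\mathbb E\big[\zeta(t_j)\langle u_j,M\rangle\big].
$$

The law of the instance given $u_1,\dots,u_d$ is invariant under permutations of these vectors. Both sides are therefore independent of $j$. Averaging over $j$ yields

$$
\mathbb E\big[\sin(t_1)\langle u_1,JM\,u_1\rangle\big]=\mathbb E\langle T,M\rangle.\tag{10}
$$

Given $x$, the vectors $\zeta(t_j)u_j$ are independent. They have mean zero because $\zeta$ is even. Since $\zeta(t)^2\le t^2+1$, it follows that $\mathbb E\|T\|^2\le2$.

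For $M=\nabla\Phi$, we evaluate the left side of (10) using (5). The identity matrix contributes $\mathbb E\sin t_1=0$. Each term with $j\ne1$ vanishes by the symmetry $u_j\mapsto-u_j$. What remains is $\alpha\,\mathbb E\sin^2t_1=\alpha(1-e^{-2})/2$. Lemma 2 and the Cauchy–Schwarz inequality now give

$$
\mathbb E\big[\sin(t_1)\langle u_1,JW\,u_1\rangle\big]\ge\frac{\alpha(1-e^{-2})}2-\sqrt2\cdot10^{-3}\ge0.4\,\alpha.\tag{11}
$$

We next bound the corresponding correlation with the trace. Let $s(x)=d^{-1}\sum_j\sin t_j(x)$. Given $x$, the summands are independent and centered, so $\mathbb Es^2\le1/d$. Also $\|\nabla s\|\le\sqrt d$. Permutation invariance, integration by parts and (7) give

$$
\big|\mathbb E[\sin(t_1)\operatorname{tr}JW]\big|
=\big|\mathbb E[s\operatorname{div}W]\big|
=\big|\mathbb E\langle W,\,d\,s\,x-\nabla s\rangle\big|
\le\frac{2\sqrt d}{\kappa}.\tag{12}
$$

Finally, we average over $m$. Its conditional mean is zero, and its conditional covariance is $(I-u_1u_1^\top)/(d-1)$. Thus

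$$
\mathbb E_m\langle a,JW\,a'\rangle=\frac{d\,\langle u_1,JW\,u_1\rangle-\operatorname{tr}JW}{2(d-1)}.
$$

By (11) and (12), the expectation in the lemma is at least $0.2\alpha-O(d^{-1/2})$. ∎

### 3.3. What the Oracle Reveals

**Lemma 4.** *Run the scheme on $(z(x),Ua)$. Let $\hat Y\in\mathbb R^d$, with $\|\hat Y\|\le1$, be any function of $\theta$, $x$, $a$, the random seed of the scheme and the oracle answers. Then*

$$
\mathbb E\langle\hat Y,a'\rangle^2\le\frac{4\big(\Lambda(Q+1)+1\big)}{d-1}.
$$

*Proof.* Call the set of all inspected candidates, each marked as kept or discarded, the *record* of the run. Let $N$ be the number of kept candidates in the record. Each call inspects at most one kept candidate.

We first show that $\mathbb EN\le Q+1$. If a unit query $y$ has $\langle y,\theta\rangle<1/4$, then every candidate has value below $0.9/4+6\kappa<h_K(y)$, and none is inspected. Consider the preprocessing phase run on $K$ alone. Its queries are independent of $\theta$. By Hoeffding's inequality, each normalized query has $\langle y,\theta\rangle\ge1/4$ with probability at most $e^{-n/32}$.

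Hence the actual preprocessing phase inspects a candidate with probability at most $e^{n/64}e^{-n/32}=e^{-n/64}$. In that case it contributes at most $e^{n/64}$ to $N$. This proves the claim.

We now compare the true law $\mathbb P$ with a law $\mathbb P_0$ under which the instance does not depend on $u_1$. Obtain $\Phi_0$ from $\Phi$ by replacing $\sin t_1$ with $1$. Then $\Phi_0\le\Phi\le\Phi_0+2\alpha/d$, and conjugation gives

$$
\Phi^*\le\Phi_0^*\le\Phi^*+2\alpha/d.
$$

Define $p_0$ by (6), with $\Phi_0$ in place of $\Phi$. Since $2\alpha\le1$, we have

$$
p_0\le p\le e^{\Lambda}p_0.\tag{13}
$$

Under $\mathbb P_0$, candidates are kept with probabilities $p_0$, and all other choices are made as before.

Let $\Xi$ consist of $\theta,u_1,\dots,u_d,m,x$ and the seed. Given $\Xi$, the run is a deterministic decision tree on the statuses of the candidates, and the record specifies its leaf. By (13), the likelihood ratio of a record is

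$$
\prod_{\text{inspected, kept}}\frac{p}{p_0}\ \prod_{\text{inspected, discarded}}\frac{1-p}{1-p_0}\ \le\ e^{\Lambda N}.
$$

Let $D$ be the relative entropy of the law of $(\Xi,\text{record})$ under $\mathbb P$ with respect to its law under $\mathbb P_0$. It follows that $D\le\Lambda(Q+1)$.

Under $\mathbb P_0$, the pair $(a,a')$ is independent of $\theta$, $x$, the seed and the instance. So, given $a$ and $\hat Y$, the vector $a'$ is uniform on the unit sphere of the $(d-1)$-dimensional space $a^\perp$. The even moments of $\sqrt{d-1}\,\langle\hat Y,a'\rangle$ are then at most those of a standard Gaussian. Consequently, $X=\frac{d-1}4\langle\hat Y,a'\rangle^2$ satisfies $\mathbb E_0e^X\le\sqrt2$. The entropy inequality $\mathbb EX\le D+\log\mathbb E_0e^X$ completes the proof. ∎

### 3.4. Completing the Proof

*Proof of Theorem 1.* Let $Y$ be the output of the scheme on $(z(x),Ua)$, and put $\tilde Y=(\rho/\kappa)U^\top Y$. By (7), the mean of $\tilde Y$ over the seed differs from $JW(x)^\top a$ by at most

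$$
\frac\rho\kappa\cdot\frac c\beta=\frac{2c}{\kappa^2\delta}\le\frac\alpha{12}.
$$

Lemma 3 therefore gives

$$
\mathbb E|\langle\tilde Y,a'\rangle|\ge\mathbb E\big[\sin(t_1)\langle\tilde Y,a'\rangle\big]\ge\alpha/12.
$$

Let $\hat Y=\tilde Y/\|\tilde Y\|$, with $\hat Y=0$ when $\tilde Y=0$. By the Cauchy–Schwarz inequality and Lemma 4,

$$
\Big(\frac\alpha{12}\Big)^2
\le\mathbb E\|\tilde Y\|^2\;\mathbb E\langle\hat Y,a'\rangle^2
\le\Big(\frac{2G\beta}{\kappa^2\delta}\Big)^2\,\frac{4\big(\Lambda(Q+1)+1\big)}{n-2}.
$$

The numbers $\alpha,\kappa,\delta,\Lambda$ are absolute constants, and $Q\ge1$. After decreasing $c$, we conclude that $QG^2\beta^2\ge cn$. ∎

## 4. Concluding Remarks

For layers with a bounded gap and gradient estimators with small bias, we have determined the worst-case trade-off between expected oracle calls and second moment, up to an absolute constant. LRP-Ptb already attains the optimal order of the product $QG^2\beta^2$. Other regularizers and adaptive solvers can exchange calls for size, but they cannot lower the order of that product.

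The lower bound concerns one backward pass in the worst case over $S$, $z$ and $a$. Its hard direction $a$ is correlated with $S$, and its constant is far from optimized. It does not bound the total cost of training, and it does not apply when $S$ is given by explicit inequalities.

The hard polytopes must have exponentially many vertices. Indeed, a polytope in $B$ with $k$ vertices has $\mathbb Eh_S(Z)\le\sqrt{2\log k}$, so Proposition 1 differentiates its layer to constant error with $O(\log k)$ calls.

Two questions remain open. The first is whether the bound holds for natural combinatorial classes, such as $0/1$ polytopes. The second is whether the intermediate values of $Q$ can be matched with a fixed number of calls, since our scheme meets these budgets only in expectation.
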